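\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amsthm,amssymb,algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{remark}{Remark}

\def\M{\mathcal{M}}
\def\Q{\mathcal{Q}}
\def\ole{\overline{e}}
\def\olf{\overline{f}}
\def\olg{\overline{g}}
\def\T{^{\mathrm{T}}}
\DeclareMathOperator{\val}{val}

\title{Fast Pivoting for Sign-nonsingular Complementarity Problems with One Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some matrices are P-matrices because of their sign pattern alone. We solve
the linear complementarity problem in strongly polynomial time for every
2-indecomposable matrix of this kind, provided that the right-hand side has a
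single nonzero entry. The algorithm moves this entry from row to row and makes
fewer than $4n^2$ principal pivots. Its analysis combines an elimination
argument in oriented matroids with the structure theorem for Pfaffian
bipartite graphs. As an application, stopping simple stochastic games on
planar graphs with $N$ vertices and two sinks are solved by $O(N^2)$ pivots
and $O(N^4)$ arithmetic operations.
\end{abstract}

\section{Introduction}

A square matrix is a \emph{P-matrix} if its principal minors are positive,
and a \emph{K-matrix} if, in addition, it has no positive entry off the
diagonal. For a P-matrix $M$, the \emph{linear complementarity problem (LCP)}
\begin{equation}\label{eq:LCP}
w-Mz=q,\qquad w,z\ge0,\qquad w\T z=0
\end{equation}
has exactly one solution for each $q$~\cite{STW}. No polynomial algorithm
for finding it is known.

For K-matrices, every simple principal pivoting method needs only linearly
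many steps~\cite{FFGL}. Foniok, Fukuda and Klaus~\cite{FFK} traced this to the
signs of vectors. They carried the characterizations of Fiedler and
Pt\'ak~\cite{FP} over to oriented matroids, and derived a bound of $2n$ pivots
from them. Their work raises the question of which other sign conditions
force fast pivoting.

We consider the matrices whose P-property follows from signs alone. For a
sign pattern $\Sigma$, let $\Q(\Sigma)$ be the set of real matrices with that
pattern. A square pattern is \emph{sign-nonsingular (SNS)} if every matrix in
$\Q(\Sigma)$ is nonsingular. All matrices in $\Q(\Sigma)$ are P-matrices
exactly when $\Sigma$ is SNS and has a positive diagonal; see~\cite{BS}. A
pattern of order $n\ge3$ is \emph{2-indecomposable} if it has no $r\times s$
zero submatrix with $r,s\ge1$ and $r+s=n-1$.

It is convenient to treat $w$ and $z$ alike, and to study the
\emph{horizontal LCP}
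\begin{equation}\label{eq:H}
A^+w-A^-z=q,\qquad w,z\ge0,\qquad w\T z=0.
\end{equation}
If $q$ has exactly one nonzero entry, we call it a \emph{source}.

\begin{thm}\label{thm:main}
Let $\Sigma$ be a 2-indecomposable SNS pattern of order $n$, let
$A^+,A^-\in\Q(\Sigma)$ be rational, and let $q$ be a rational source. Then
\eqref{eq:H} has a unique solution, which can be found in strongly polynomial
time with fewer than $4n^2$ principal pivots.
\end{thm}

\begin{cor}\label{cor:LCP}
Let $M$ be a rational 2-indecomposable matrix such that every matrix with its
sign pattern is a P-matrix. For every rational source $q$, the
LCP~\eqref{eq:LCP} can be solved in strongly polynomial time.
\end{cor}

To our knowledge, not even a weakly polynomial algorithm was known for these
problems. Earlier polynomial cases include positive semidefinite and hidden
K-matrices~\cite{CPS}, matrices with an $n$-step vector~\cite{PC}, and
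tridiagonal and Hessenberg P-matrices~\cite{GS}. The closest in spirit is
Kakimura's class of sign-solvable LCPs~\cite{Kak}. There the signs of the
data determine the signs of the solution, whereas here they only guarantee
its uniqueness. Interior-point bounds depend on a condition number, the
handicap~\cite{EV}. In Corollary~\ref{cor:LCP} the magnitudes are arbitrary,
and no diagonal scaling need make $M$ positive definite or diagonally
dominant. Indeed, making the entries on one cycle of length at least three
large creates an eigenvalue with negative real part.

The algorithm rests on two observations. First, a row that holds the source
can be changed at no cost, since its equation only fixes the scale of the
solution. Second, the source can be carried between suitable rows in at most
$2n$ pivots. So we start with the linear system $A^-=A^+$, take the source on
a tour of all rows, and correct each row when the source arrives there. The
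existence of the tour follows from the solution of P\'olya's permanent
problem by Robertson, Seymour and Thomas~\cite{RST} and McCuaig~\cite{McC}.

The same algorithm applies to a family of patterns that contains two-player
games.

\begin{thm}\label{thm:game}
A stopping simple stochastic game with two sinks, on a planar graph with $N$
vertices and with arbitrary rational probabilities, can be solved in strongly
polynomial time by $O(N^2)$ pivots and $O(N^4)$ arithmetic operations.
\end{thm}

G\"artner and R\"ust~\cite{GR} reduced simple stochastic games to P-matrix
complementarity problems; our reduction is a different one. As reported
in~\cite{conc}, a recent preprint of OpenAI solves all turn-based stochastic
games in polynomial time. The contribution of Theorem~\ref{thm:game} is
therefore the pivoting method and the small exponent. For comparison, the
explicit strongly polynomial bound in~\cite{expl} for mean-payoff games on
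general graphs has exponent~$181$.

Several ingredients have predecessors. The individual moves are steps of
parametric principal pivoting~\cite{CPS,PC}. Klein~\cite{Kle} moves the root
of a planar shortest-path tree around a face with few changes to the tree.
Our planar lemmas use Kasteleyn's signs~\cite{Kas} and Temperley's
graph~\cite{KPW}, and they are related to the nondegeneracy of Tutte
embeddings~\cite{GGT}.

We do not settle the general question behind~\cite{FFK}, whether polynomially
many oracle queries suffice for all P-matroids; see~\cite{BW}. Nor do we
handle arbitrary right-hand sides for SNS patterns. That problem would follow
from Corollary~\ref{cor:LCP} without the indecomposability assumption, by
applying it to $\left[\begin{smallmatrix}1&0\\q&M\end{smallmatrix}\right]$ and
the source $(-1,0,\dots,0)\T$.

\section{Oriented matroids}

\subsection{Definitions and basic properties}

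We follow the notation of~\cite{FFK}; for background see~\cite{BLSWZ}. An
oriented matroid is given by its set of \emph{vectors}. These are sign
vectors, and the set is closed under negation and under the composition
$X\circ Y$. It also satisfies \emph{elimination}: if $X_f=-Y_f\ne0$, then
there is a vector $Z$ with
\[
Z_f=0,\qquad Z_g=(X\circ Y)_g\quad\text{whenever }X_g\cdot Y_g\ne-.
\]
A \emph{circuit} is a nonzero vector of minimal support. The sign vectors of
the kernel of a real matrix form an oriented matroid. In this case a circuit
determines the underlying real vector up to a positive factor.

The set $E_{2n}$ consists of $n$ complementary pairs $\{e,\ole\}$. A sign
vector is \emph{sign-reversing} if $X_e\cdot X_{\ole}\le0$ for every pair. An
oriented matroid of rank $n$ on $E_{2n}$ is a \emph{P-matroid} if it has no
nonzero sign-reversing vector~\cite{Tod}. The matrix $[\,I\ \ {-M}\,]$
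realizes a P-matroid if and only if $M$ is a P-matrix~\cite{FP,FFK}.

\subsection{Two-point extensions}

Let $\hat\M$ be an oriented matroid on $E_{2n}\cup\{p,q\}$ that extends a
P-matroid. The term sign-reversing still refers to the pairs of $E_{2n}$ only.
A \emph{solution} is a nonzero vector $X$ of $\hat\M$ such that $X_e\ge0$ and
$X_e\cdot X_{\ole}=0$ for all $e\in E_{2n}$. The signs $X_p$ and $X_q$ are
unrestricted. A solution is \emph{degenerate at $e$} if $X_e=X_{\ole}=0$.

\begin{defn}
Two distinct pairs $\{e,\ole\}$ and $\{f,\olf\}$ are \emph{partners} if no
nonzero sign-reversing vector of $\hat\M$ vanishes on all of
$e,\ole,f,\olf$.
\end{defn}

The next theorem takes the place of the fact that each element of a K-matroid
is pivoted at most once.

\begin{thm}\label{thm:two}
If $\{e,\ole\}$ has a partner, then at most two solutions are degenerate
at~$e$, and each of them is a circuit.
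\end{thm}

\begin{proof}
Let $\{f,\olf\}$ be a partner, and let $X$ be a solution degenerate at $e$.
Since $X$ is sign-reversing, exactly one of $X_f$ and $X_{\olf}$ is positive.
By symmetry, it suffices to assume $X_f=+$ and to show that $X$ is a circuit
and is the only such solution.

Let $Y$ be of one of two kinds.
\begin{itemize}
\item $Y$ is a solution that is degenerate at $e$ and has $Y_f=+$.
\item $Y$ is a circuit whose support lies in that of $X$. Then $Y$ is
sign-reversing and vanishes on $e,\ole,\olf$. Hence $Y_f\ne0$, and we
may assume $Y_f=+$.
\end{itemize}
Eliminate $f$ between $X$ and $-Y$ to obtain $Z$. Consider a pair
$\{g,\olg\}$. If both $X$ and $Y$ vanish on one of its elements, so does $Z$.
Otherwise $Y$ is of the first kind and, up to renaming, $X_g=Y_{\olg}=+$ and
$X_{\olg}=Y_g=0$. Then $Z_g=+$ and $Z_{\olg}=-$.

Thus $Z$ is sign-reversing. It vanishes on $e,\ole,f,\olf$, so $Z=0$. But
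elimination gives $Z_g\ne0$ for every $g$ with $X_g\ne Y_g$. Therefore $X=Y$.
\end{proof}

\section{Sign-nonsingular patterns}

We identify a pattern with a signed bipartite graph. Its vertices are the
rows and the columns, and its edges are the nonzero entries. Perfect matchings
correspond to the nonzero terms of the determinant. A pattern is SNS if and
only if it has a perfect matching and all these terms have the same
sign~\cite{BS}. Negating rows and columns, called \emph{switching}, preserves
this property.

Let $\Sigma(b,b'\,|\,j,k)$ be the pattern obtained by deleting rows $b,b'$ and
columns $j,k$. It is SNS if and only if, for every $A\in\Q(\Sigma)$,
\begin{equation}\label{eq:van}
Ay\text{ is supported on }\{b,b'\}\ \text{ and }\ y_j=y_k=0
\quad\Longrightarrow\quad y=0.
\end{equation}

\begin{defn}
Two distinct rows $b,b'$ of an SNS pattern $\Sigma$ are \emph{linked} if for
each column $j$ there is a column $k\ne j$ such that $\Sigma(b,b'\,|\,j,k)$
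is SNS. The \emph{link graph} has the rows as its vertices and the linked
pairs as its edges.
\end{defn}

\begin{prop}\label{prop:real}
Let $\Sigma$ be SNS and $A^+,A^-\in\Q(\Sigma)$.
\begin{enumerate}
\item[\rm(i)] Problem \eqref{eq:H} has a unique solution for every $q$.
\item[\rm(ii)] If $q$ and $p$ are sources in two linked rows, then every pair
has a partner in the oriented matroid of $[\,A^+\ \ {-A^-}\ \ {-p}\ \ {-q}\,]$.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that $w_jz_j\le0$ for all $j$, and put $y=w-z$. Then $y_j=0$ if and
only if $w_j=z_j=0$. Moreover $A^+w-A^-z=Ay$, where $A$ has the columns
\[
A_j=\frac{|w_j|A^+_j+|z_j|A^-_j}{|w_j|+|z_j|}\quad\text{if }y_j\ne0,
\qquad A_j=A^+_j\quad\text{otherwise}.
\]
This matrix lies in $\Q(\Sigma)$, so it is nonsingular. Hence
$[\,A^+\ \ {-A^-}\,]$ realizes a P-matroid, and $(A^+)^{-1}A^-$ is a P-matrix.
This proves~(i).

For (ii), let $(w,z,\alpha,\beta)$ be a sign-reversing vector in the kernel.
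Then $Ay=\alpha p+\beta q$. Given $j$, choose $k$ as in the definition of
linked rows. If the vector vanishes on the pairs $j$ and $k$, then $y=0$
by~\eqref{eq:van}. It follows that $w=z=0$ and $\alpha=\beta=0$.
\end{proof}

\section{Planar patterns}

We use the following facts due to Kasteleyn~\cite{Kas}. Every 2-connected
plane bipartite graph $H$ has a signing in which the signs around each
bounded face of length $2\ell$ multiply to $(-1)^{\ell+1}$. In any such
\emph{Kasteleyn signing}, the signs on a cycle of length $2\ell$ that encloses
$k$ vertices multiply to $(-1)^{\ell+1+k}$.

A cycle of a graph is \emph{alternating} if it alternates with respect to
some perfect matching of that graph.

\begin{lem}\label{lem:kas}
Let $H$ carry a Kasteleyn signing, and let $X$ be a set of vertices such that
$H-X$ has a perfect matching. If each alternating cycle of $H-X$ encloses an
even number of vertices of $X$, then $H-X$ is SNS. This condition holds if $X$
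can be partitioned into pairs, each lying on a face of $H$.
\end{lem}

\begin{proof}
The vertices of $H-X$ inside an alternating cycle are matched to each other.
So the cycle encloses an even number of vertices of $H$, and its signs
multiply to $(-1)^{\ell+1}$, where $2\ell$ is its length. Exchanging the
matching along the cycle changes the permutation by a cycle of length $\ell$.
Hence it preserves the sign of the determinant term. Any two perfect matchings
differ by such exchanges.

For the last claim, a cycle that avoids two vertices of a common face cannot
separate them.
\end{proof}

By the Frobenius--K\"onig theorem, a pattern of order at least three is
2-indecomposable if and only if deleting any two rows and any two columns
leaves a perfect matching. By a theorem of Plummer~\cite{Plu}, this says that
its graph is a \emph{brace}: it is connected, and each matching of at most
two edges extends to a perfect matching. All braces below have at least six
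vertices. They are 2-connected, and they remain braces when edges are added
between the two colour classes.

\begin{defn}
An SNS pattern is \emph{robust} if, for any two 4-cycles $F$ and $F'$, possibly
equal, deleting the rows of $F$ and the columns of $F'$ leaves an SNS pattern.
\end{defn}

\begin{lem}\label{lem:K23}
Let $\Sigma$ be SNS, and suppose that it is robust or a brace. Then the signs
on each 4-cycle multiply to $-1$, and $\Sigma$ contains no $K_{2,3}$.
\end{lem}

\begin{proof}
In both cases, deleting a 4-cycle leaves a perfect matching. Its two
completions give terms of equal sign, which proves the first claim. In a
$K_{2,3}$, consider the sign products of the three paths of length two
between the two vertices of degree three. They would be pairwise opposite,
which is impossible.
\end{proof}

\begin{prop}\label{prop:planar}
A planar brace $H$ with a Kasteleyn signing is robust.
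\end{prop}

\begin{proof}
By Lemma~\ref{lem:kas} with $X=\emptyset$, the pattern $H$ is SNS. Let $F$
have rows $b,b'$ and columns $u,u'$, and let $F'$ have columns $j,k$. Put
$X=\{b,b',j,k\}$. Since $H$ is a brace, $H-X$ has a perfect matching. By
Lemma~\ref{lem:kas} and the symmetry between rows and columns, it is enough to
show that no alternating cycle $D$ of $H-X$ separates $b$ from $b'$.

Suppose that $D$ does, and fix a perfect matching of $H-X$ for which $D$
alternates. The cycle $D$ meets both paths of $F$ from $b$ to $b'$, so it
passes through $u$ and $u'$. Its two paths from $u$ to $u'$ lie on different
sides of $F$. Otherwise $b$ and $b'$ could be joined through the other side
without meeting $D$.

Each of these two paths has even length, so exactly one of its end edges is
in the matching. Thus on each side of $F$, exactly one row is matched to a
vertex of $F$. Each side contains equally many rows and columns, because
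$H-V(F)$ has a perfect matching. It follows that each side contains exactly
one deleted column.

So $j$ and $k$ lie on different sides of $F$. Their two common neighbours on
$F'$ must therefore be $b$ and $b'$. But then $b,b'$ and $u,j,k$ form a
$K_{2,3}$, contrary to Lemma~\ref{lem:K23}.
\end{proof}

\section{Braces}

Let two bipartite graphs intersect in exactly a 4-cycle $C$, and let each of
them have a vertex outside $C$. A \emph{sum} of the two graphs is obtained
from their union by deleting any subset of the edges of $C$. We need one
direction of the following structure theorem.

\begin{thm}[Robertson--Seymour--Thomas~\cite{RST}, McCuaig~\cite{McC}]
\label{thm:RST}
If a brace has an SNS signing, then it is the Heawood graph, or it can be
obtained from planar braces by repeatedly taking sums.
\end{thm}

The Heawood graph has $14$ vertices. The paper~\cite{RST} also gives a
polynomial algorithm for recognizing SNS patterns, so the link graph can be
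computed in polynomial time.

\begin{lem}\label{lem:glue}
Let $\Sigma_1$ and $\Sigma_2$ be robust patterns that intersect in exactly a
4-cycle $C$ and have the same signs on it. Then their union $\Sigma$ is
robust.
\end{lem}

\begin{proof}
Let $R$ and $K$ be the sets of rows and of columns of $\Sigma_2$ outside $C$,
and let $A\in\Q(\Sigma)$. Since $\Sigma_2$ is robust, the block $A[R,K]$ is
nonsingular. Let $A'$ be its Schur complement in $A$.

We claim that $A'\in\Q(\Sigma_1)$. Only the four entries on $C$ differ from
those of $A$. For a row $b$ and a column $u$ of $C$,
\[
A'_{bu}=\det A[R\cup\{b\},K\cup\{u\}]\,/\,\det A[R,K],
\]
with $b$ and $u$ listed last. Each term of the numerator extends to a term of
the determinant of $\Sigma_2$ by the opposite edge of $C$. So these terms all
have the same sign. One of them is $A_{bu}$ times a term of the denominator.
Hence $A'_{bu}$ has the sign of $A_{bu}$, which proves the claim. In
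particular $\Sigma$ is SNS.

Next, each 4-cycle of $\Sigma$ lies in $\Sigma_1$ or in $\Sigma_2$.
Otherwise it has opposite vertices in $\Sigma_1-V(C)$ and $\Sigma_2-V(C)$, and
its other two vertices are on $C$. This gives a $K_{2,3}$ in $\Sigma_1$,
contrary to Lemma~\ref{lem:K23}.

Now let $F$ and $F'$ be 4-cycles, where by symmetry $F$ lies in $\Sigma_1$. We
verify~\eqref{eq:van}. Suppose that $Ay$ is supported on the rows of $F$ and
that $y$ vanishes on the columns of $F'$. Let $y^i$ be the restriction of $y$
to the columns of $\Sigma_i$. Since $Ay$ vanishes on $R$, we have:
\begin{itemize}
\item $y_K$ is a linear function of $y^1$;
\item $A'y^1$ is supported on the rows of $F$;
\item the submatrix of $A$ on $\Sigma_2$ maps $y^2$ to a vector supported on
the rows of $C$.
\end{itemize}
If $F'$ lies in $\Sigma_2$, then robustness of $\Sigma_2$ gives $y^2=0$, so
$y^1$ vanishes on the columns of $C$. Thus in either case $y^1$ vanishes on
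the columns of a 4-cycle of $\Sigma_1$. Robustness of $\Sigma_1$ gives
$y^1=0$, and hence $y=0$.
\end{proof}

The next lemma is well known; see~\cite{BS}.

\begin{lem}\label{lem:unique}
Any two SNS signings $\Sigma,\Sigma'$ of a brace differ by switching.
\end{lem}

\begin{proof}
Permute columns and negate rows so that both diagonals are positive. The
digraph of the nonzero entries is strongly connected. Each directed cycle
gives a term of the determinant, so it has the same sign product in $\Sigma$
and in $\Sigma'$. Therefore the signs $\Sigma_{ij}\Sigma'_{ij}$ multiply to
$+$ along every closed directed walk. By strong connectivity, there are signs
$d_i$ with $\Sigma_{ij}\Sigma'_{ij}=d_id_j$ on all nonzero entries.
\end{proof}

We come to the main structural result.

\begin{thm}\label{thm:link}
Let $\Sigma$ be a 2-indecomposable SNS pattern whose graph is not the Heawood
graph. Then the link graph of $\Sigma$ is connected.
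\end{thm}

\begin{proof}
Take the planar braces given by Theorem~\ref{thm:RST}, and add edges to each
until all its faces are 4-cycles. This is possible: on a longer face
$v_1v_2v_3\dots$, planarity prevents $v_1v_4$ and $v_2v_5$ from both being
edges already. Give each enlarged piece a Kasteleyn signing. The pieces are
robust by Proposition~\ref{prop:planar}.

Now form the same sums as before, but delete no edges. At each sum, both
signings of the common 4-cycle have product $-1$ by Lemma~\ref{lem:K23}, so we
can switch one summand to make them agree. By Lemma~\ref{lem:glue}, the result
is a robust pattern $\Sigma^*$. It contains the graph of $\Sigma$ as a
spanning subgraph. Its restriction to that subgraph has a perfect matching and
is therefore SNS. By Lemma~\ref{lem:unique}, we may switch $\Sigma^*$ so that
this restriction is $\Sigma$.

Let $b,b'$ be the rows of a 4-cycle of $\Sigma^*$, and let $j$ be any column.
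The column $j$ lies on a face of some piece; let $k$ be the other column of
that face. Then $\Sigma^*(b,b'\,|\,j,k)$ is SNS. Its subpattern
$\Sigma(b,b'\,|\,j,k)$ has a perfect matching because $\Sigma$ is
2-indecomposable, so it is SNS too. Thus $b$ and $b'$ are linked in $\Sigma$.

In each piece, two rows that are consecutive around a column lie on a common
face, and so they are linked. As the piece is connected, all its rows belong
to one component of the link graph. The two summands of each sum share two
rows, and the theorem follows.
\end{proof}

\section{Algorithmic aspects}

Let $\Sigma$ be SNS and $A^+,A^-\in\Q(\Sigma)$. We record a solution
of~\eqref{eq:H} by the vector $y=w-z$. A \emph{basis} is a vector
$\sigma\in\{+,-\}^n$. The matrix $A_\sigma\in\Q(\Sigma)$ takes its $j$th
column from $A^{\sigma_j}$. The basis is \emph{feasible for $q$} if
$y=A_\sigma^{-1}q$ satisfies $\sigma_jy_j\ge0$ for all $j$. In that case $y$
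is the solution. A \emph{principal pivot} changes one entry of $\sigma$.

The following two lemmas describe the two moves of the algorithm.

\begin{lem}\label{lem:sweep}
Let $q$ and $p$ be sources in two linked rows. From a basis feasible for $q$,
one can compute a basis feasible for $p$ with at most $2n$ principal pivots
and $O(n^3)$ arithmetic operations.
\end{lem}

\begin{proof}
For $\lambda\in[0,1]$, let $y(\lambda)$ be the solution for
$q(\lambda)=(1-\lambda)q+\lambda p$. The map from $y$ to the right-hand side
is a piecewise linear bijection by Proposition~\ref{prop:real}(i). So
$y(\lambda)$ is continuous.

The vector $(w,z,\lambda,1-\lambda)$ lies in the kernel of
$[\,A^+\ \ {-A^-}\ \ {-p}\ \ {-q}\,]$. If $y_j(\lambda)=0$, its sign vector is
a solution that is degenerate at the $j$th pair. By
Proposition~\ref{prop:real}(ii) and Theorem~\ref{thm:two}, there are at most
two such sign vectors. Each of them is a circuit, and so it determines
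$\lambda$. Therefore \emph{every coordinate of $y(\lambda)$ has at most two
zeros}.

Suppose that $\sigma$ is feasible for $q(\lambda_0)$, where $\lambda_0<1$. For
$\lambda$ slightly larger than $\lambda_0$, the vector $y(\lambda)$ has no
zero entry and has a constant sign vector $\sigma'$. If $y_j(\lambda_0)\ne0$,
then $\sigma'_j=\sigma_j$. If $y_j(\lambda_0)=0$, we claim that $\sigma'_j$ is
the sign of the $j$th entry of $A_\sigma^{-1}(p-q)$.

To see this, put $A_\theta=(1-\theta)A_\sigma+\theta A_{\sigma'}$ and
$d^\theta=A_\theta^{-1}(p-q)$ for $\theta\in[0,1]$. We have
$A_\theta\in\Q(\Sigma)$ and $A_\theta\,y(\lambda_0)=q(\lambda_0)$. Thus
$y(\lambda_0)$ and $d^\theta$ are linearly independent, and their images under
$A_\theta$ are supported on the two linked rows. Choose $k$ for $j$ as in the
definition of linked rows. If $d^\theta_j=0$, then some nonzero combination of
$y(\lambda_0)$ and $d^\theta$ vanishes at both $j$ and $k$. This contradicts
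\eqref{eq:van}. Hence the sign of $d^\theta_j$ does not depend on $\theta$.
For $\theta=1$ it is $\sigma'_j$, because $d^1$ is the right derivative of
$y(\lambda)$ at $\lambda_0$. This proves the claim.

So we can compute $\sigma'$, pivot to it, and increase $\lambda$ by a ratio
test until some coordinate vanishes or $\lambda=1$. Each pivot on $j$ is made
at a different zero of $y_j$. There are therefore at most $2n$ pivots and
$2n+1$ rounds. With rank-one updates of $A_\sigma^{-1}$, each pivot and each
round takes $O(n^2)$ operations.
\end{proof}

\begin{lem}\label{lem:row}
Let $q$ be a source in row $b$, and let $\sigma$ be feasible for $q$. If row
$b$ of $A^-$ is replaced by any row with the same signs, then $\sigma$ remains
feasible for $q$.
\end{lem}

\begin{proof}
Let $y=A_\sigma^{-1}q$, and move the row linearly from its old value to its
new one. Throughout, $A_\sigma$ stays in $\Q(\Sigma)$ and $A_\sigma y=\mu q$
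for a scalar $\mu$. This scalar starts at $1$. It never vanishes, since
$y\ne0$. So it ends positive, and the new basic solution is $y/\mu$.
\end{proof}

Suppose that the link graph is connected, and let $q$ be a source in row $r$.
Traversing a spanning tree gives a closed walk $r=b_0,b_1,\dots,b_m=r$ that
visits every row, with $m=2(n-1)$. Let $q^i$ be the source in row $b_i$ whose
nonzero entry equals that of $q$.

\bigskip
\vbox{
\textsc{MovingSource}$(A^+,A^-,q)$
\begin{algorithmic}
\STATE $B:=A^+$
\STATE choose $\sigma$ conforming to the signs of $(A^+)^{-1}q$
\FOR{$i:=1$ \textbf{to} $m$}
\STATE in the problem with matrices $(A^+,B)$, pivot from $q^{i-1}$ to $q^i$
by Lemma~\ref{lem:sweep}
\STATE replace row $b_i$ of $B$ by row $b_i$ of $A^-$
\ENDFOR
\RETURN $\sigma$
\end{algorithmic}
}
\bigskip

\begin{thm}\label{thm:alg}
If $\Sigma$ is SNS and has a connected link graph, then \textsc{MovingSource}
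solves \eqref{eq:H} for every source $q$. It uses fewer than $4n^2$ principal
pivots and $O(n^4)$ arithmetic operations. For rational data it is strongly
polynomial.
\end{thm}

\begin{proof}
The matrix $B$ always lies in $\Q(\Sigma)$. By Lemmas~\ref{lem:sweep}
and~\ref{lem:row}, after round $i$ the basis $\sigma$ is feasible for $q^i$ in
the problem $(A^+,B)$. At the end, $B=A^-$ and $q^m=q$.

There are at most $2(n-1)\cdot2n$ pivots, and each row replacement is one more
rank-one update. Every matrix that is inverted consists of entries of the
input. So all the numbers can be kept as quotients of integers of polynomial
size, by the usual fraction-free pivoting.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Uniqueness is Proposition~\ref{prop:real}(i). Unless the graph of $\Sigma$ is
the Heawood graph, apply Theorems~\ref{thm:link} and~\ref{thm:alg}. In the
remaining case $n=7$. Murty's least-index method~\cite{Mur} never repeats a
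basis, so it makes at most $127<4n^2$ pivots.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:LCP}]
After scaling, $M$ is integral and the nonzero entry of $q$ is $\pm1$. Let
$\mu$ be the largest absolute value of an entry of $M$, and let
$L=n!\,(1+\mu)^n$. Apply Theorem~\ref{thm:main} to $A^+=I+\varepsilon M$ and
$A^-=M$, with $\varepsilon=1/(2L)$. Both matrices have the pattern of $M$.
Let $\sigma$ be the resulting basis.

Write the basic solution by Cramer's rule. The denominator is positive, both
for this $\varepsilon$ and for $\varepsilon=0$. Each numerator is an integer
polynomial in $\varepsilon$ whose coefficients have absolute values summing to
at most $L$. If its constant term is nonzero, then that term determines its
sign at $\varepsilon=1/(2L)$. Hence $\sigma$ is also feasible for
$\varepsilon=0$, which is problem~\eqref{eq:LCP}.
\end{proof}

\begin{remark}
Unlike the methods of~\cite{FFK}, \textsc{MovingSource} uses ratio tests and
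passes through auxiliary problems. We make no claim about arbitrary pivot
rules.
\end{remark}

\section{Extension to stochastic games}

Let $G$ be a simple plane triangulation with $N\ge4$ vertices and $n=3N-6$
edges, oriented arbitrarily. Its vertices and faces are called \emph{cells}. A
\emph{corner} is a vertex together with an incident face.

Define a pattern $H$ with a row for each cell and a column for each edge. The
column of an edge has the sign $+$ at its tail and at its left face, and the
sign $-$ at its head and at its right face. The graph of $H$ is plane. Its
faces are 4-cycles, one for each corner of $G$, consisting of the two cells
and the two edges at that corner.

These signs form a Kasteleyn signing. Indeed, reversing an edge only negates
a column, so we may direct both edges of a corner away from its vertex. The
face is then on the left of one edge and on the right of the other, and the
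four signs multiply to $-1$.

Fix a corner $(s,f_0)$. By Euler's formula, $\Sigma_G=H-\{s,f_0\}$ is a square
pattern of order~$n$.

\begin{prop}\label{prop:tri}
The pattern $\Sigma_G$ is SNS, and its link graph is connected.
\end{prop}

\begin{proof}
Let $\rho$ and $\rho^*$ be the rank functions of the cycle matroids of $G$ and
its dual. A nonempty set $U$ of edges meets at least $\rho(U)+1$ vertices and
at least $\rho^*(U)+1$ faces. So it meets at least $|U|+2+c(U)$ cells, where
$c(U)=\rho(U)+\rho^*(U)-|U|\ge0$ is the connectivity function. By Hall's
theorem, $\Sigma_G$ has a perfect matching. By Lemma~\ref{lem:kas}, it is SNS.

Call a corner $(v,f)$ \emph{admissible} if $v\ne s$, $f\ne f_0$, and
$s,v,f_0,f$ are not the four cells of one edge. We show that $v$ and $f$ are
then linked. Given an edge $j$, choose an edge $k$ that shares a corner
with~$j$.

The cycle matroid of $G$ is 3-connected, so $c(U)\ge2$ whenever
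$2\le|U|\le n-2$; see~\cite{Oxl}. Such a set $U$ therefore meets at least
$|U|$ cells other than $s,f_0,v,f$. The same holds for $|U|=1$ by
admissibility. By Hall's theorem, $H-\{s,f_0,v,f,j,k\}$ has a perfect
matching. The six deleted vertices form three pairs, each on a face of $H$. So
Lemma~\ref{lem:kas} shows that this pattern is SNS.

It remains to see that the admissible corners connect all rows. The graph
$G-s$ is connected. Each of its edges lies on a face that avoids $s$, and all
corners of that face are admissible. This connects the vertices other than
$s$. A face $f\ne f_0$ has at least two vertices other than $s$, and it shares
at most one edge with $f_0$. So it has an admissible corner.
\end{proof}

A \emph{simple stochastic game}~\cite{Con} is played on a digraph with two
sinks $s$ and $t$. Every other vertex is a max vertex, a min vertex, or a
random vertex with rational transition probabilities $\pi(v,u)$. The
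maximizer wants the play to reach $t$. The game is \emph{stopping} if, for
every pair of strategies, a sink is reached with probability one.

In a stopping game, the value vector $\val$ is the unique solution of
$x=\Psi(x)$ with $x_s=0$ and $x_t=1$. Here $\Psi(x)_v$ is the maximum, the
minimum or the mean of $x$ over the successors of $v$, according to the type
of $v$. Strategies that choose best successors according to $\val$ are
optimal. Solving the game means finding $\val$ and such strategies.

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Assume $N\ge4$. Extend the underlying simple graph of the game to a
triangulation $G$, and let $f_0$ be a face at the sink $s$. Let $\Delta$ be
the product of the denominators of all transition probabilities, and put
$\varepsilon=1/(4N^2\Delta^2)$.

For each vertex $v\ne s$ and each neighbour $u$ of $v$ in $G$, define two
positive weights:
\[
\begin{array}{l|cc}
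 & \text{up} & \text{down}\\\hline
v\text{ max},\ u\text{ a successor} & 1 & \varepsilon\\
v\text{ min},\ u\text{ a successor} & \varepsilon & 1\\
v\text{ max or min},\ u\text{ not a successor} & \varepsilon^2 & \varepsilon^2\\
v\text{ random} & \pi(v,u)+\varepsilon^2 & \pi(v,u)+\varepsilon^2\\
v=t & 1 & 1
\end{array}
\]
Define $A^+,A^-\in\Q(\Sigma_G)$ as follows. In the rows of faces, all nonzero
entries are $\pm1$. In the row of a vertex $v$ and the column of an edge $vu$,
the absolute value of the entry of $A^+$ is the down weight if $v$ is the
tail, and the up weight if $v$ is the head. In $A^-$ the two weights are
exchanged. Let $q$ be the unit source in row $t$. By
Proposition~\ref{prop:tri} and Theorem~\ref{thm:alg}, we can find the solution
$y$ within the stated bounds. The admissible corners provide the tour.

\emph{The solution is a potential.} The rows of the faces say that $y$ sums to
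zero around every cycle. Hence $y_e=x_{\mathrm{tail}(e)}-x_{\mathrm{head}(e)}$
for a vector $x$ with $x_s=0$. The rows of the vertices say that
\begin{equation}\label{eq:lap}
\sum_{u}\kappa_{vu}(x_v-x_u)=
\begin{cases}1&\text{if }v=t,\\0&\text{if }v\ne s,t,\end{cases}
\end{equation}
where $\kappa_{vu}$ is the up weight if $x_u>x_v$ and the down weight
otherwise. By the maximum principle, $0\le x_v\le x_t$ for all $v$, and
$x_t>0$. We divide $x$ by $x_t$. This preserves the equations for $v\ne s,t$.

\emph{The potential almost satisfies the game equations.} We claim that
$|x_v-\Psi(x)_v|\le\varepsilon N$ for $v\ne s,t$. For a random vertex this is
immediate from~\eqref{eq:lap}. Let $v$ be a max vertex. It has no loop, since
the game is stopping. If $x_v>\Psi(x)_v$, then all successors of $v$ have the
weight $\varepsilon$, and \eqref{eq:lap} gives
$\varepsilon(x_v-\Psi(x)_v)\le\varepsilon^2N$. If $x_v<\Psi(x)_v$, then a best
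successor has the weight $1$, while every neighbour below $v$ has weight at
most $\varepsilon$. So $\Psi(x)_v-x_v\le\varepsilon N$. Min vertices are
symmetric.

\emph{The potential determines optimal strategies.} Fix a pair of positional
strategies, and let $P$ be the resulting transition matrix on the vertices
other than the sinks. Then $I-P$ is a K-matrix with diagonal entries at
most~$1$. By the Hadamard--Fischer inequality, its principal minors are at
most $1$. Thus $\det(I-P)=h/\Delta$ for an integer $h$ with $1\le h\le\Delta$.

This has two consequences. First, every entry of $(I-P)^{-1}$ is at most
$\Delta$, because each column attains its maximum on the diagonal. Second,
Cramer's rule for a pair of optimal strategies shows that all values are
multiples of $1/h$. So distinct values differ by at least $1/\Delta$.

Let the maximizer choose best successors according to $x$, and the minimizer
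according to $\val$. For this pair of strategies,
$x-\val\le P(x-\val)+\varepsilon N\mathbf 1$ outside the sinks. Hence
\[
x_v-\val_v\le\varepsilon N\cdot N\Delta=\frac1{4\Delta}
\quad\text{for all }v.
\]
Exchanging the roles of the players gives the same bound for $\val_v-x_v$.
Therefore $\val_u>\val_{u'}$ implies $x_u>x_{u'}$. So the successors that are
best according to $x$ define optimal strategies, and one more linear system
yields the values.
\end{proof}

\begin{remark}
The usual transformation into a stopping game joins vertices throughout the
graph to a sink, and it does not preserve planarity. The stopping assumption
in Theorem~\ref{thm:game} is thus a real restriction. It plays the same part
as the single source in Theorem~\ref{thm:main}.
\end{remark}

\end{document}
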